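# Higher-Order Transfer Across Interventions: The Minimax Regret of Causal Bayesian Optimization with Observational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal Bayesian optimization searches for the best intervention on a system with a known causal graph, using cheap observational records and expensive experiments. For linear Gaussian models in which an experiment reveals only the target, Javidian (2026) couples the interventions through a first-order kernel. With $T$ experiments and $N$ observations, the resulting regret bound contains a causal-estimation term of order $T/\sqrt N$. Up to logarithms, we reduce this term to $T/N$ at the same kernel rank, and to $T/N^{(k+1)/2}$ with a kernel of order $k$. We also prove that this trade-off is optimal. Over normalized models with $d$ coefficients and $N\gtrsim d$, the minimax regret is

$$
T\min\Big\{1,\Big(\sum_{k=1}^{d}\frac{\binom dk}{T+N^k}\Big)^{1/2}\Big\},
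$$

up to a logarithmic prefactor, a logarithmic rescaling of $N$, and a constant rescaling of $d$. Thus $N$ observations are worth $N^k$ experiments for interactions among $k$ mechanisms. In the polynomial regime, about $\sqrt{dT}$ observations are necessary and sufficient for regret $\sqrt{dT}$. The upper bounds allow hidden confounding.

## I. Introduction

Bayesian optimization chooses a short sequence of costly evaluations in order to optimize an unknown response. Causal Bayesian optimization (CBO) treats the case in which each evaluation is an intervention on a causal system [1]. Different interventions act through the same mechanisms, and passive observation carries information about those mechanisms. It is therefore natural to ask how much experimentation a given amount of observation saves.

Javidian [11] studies this question for linear Gaussian models. Each interventional response is written as a function of a shared parameter $\theta\in\mathbb R^d$, and the Jacobians of the responses define a kernel of rank $r_{\rm causal}\le d$. Assuming uniform confidence events for the surrogate, the main theorem [11, Thm. 2] gives, for closed-form responses,

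$$
R_T\le C\sqrt{T\beta_T\,r_{\rm causal}\log T}+2\sum_{t=1}^T\epsilon_{\rm param}(N_t,\delta)+T\epsilon_{\mathcal E}. \tag{1}
$$

Here $\beta_T$ is a confidence parameter, $N_t$ is the number of observations available at time $t$, and $\epsilon_{\mathcal E}$ is the loss from restricting the family of interventions. The estimation error $\epsilon_{\rm param}$ has order $L\sqrt{(d+\log(1/\delta))/N_t}$, where $L$ bounds the Jacobians.

The middle term of (1) already bounds the regret of acting greedily on the observational estimate. So (1) does not show that experiments correct observational errors, and it gives $\sqrt T$ regret only when $N$ is of order $T$. Yet some estimation term is needed, because the responses are products of coefficients along paths and a Jacobian kernel does not contain them. This paper identifies that term.

1. **A sharper regret bound.** For every order $k$ we prove $R_T\le C\sqrt{T\beta r_k}+CT\tau_k+T\epsilon_{\mathcal E}$, where $r_k$ is the rank of the order-$k$ kernel and $\tau_k=\widetilde O(N^{-(k+1)/2})$ (Theorem 1). At $k=1$ the rank is that of (1) and the estimation rate is squared. The confidence events are proved.
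2. **Less observational data.** If $N_t\asymp t^\alpha$, the regret is $\widetilde O(\sqrt T)$ for every $\alpha>0$ (Corollary 2). The corresponding result in [11] needs $\alpha=1$.
3. **A matching lower bound.** Theorem 2 determines the joint dependence of the minimax regret on $d$, $N$ and $T$.
4. **Hidden confounding.** The sharp upper bound holds under a graphical condition that includes front-door models. Proposition 3 extends the improved estimation rate to other identifiable models.

## II. Related Work

**Causal Bayesian optimization.** CBO was introduced in [1], and a multi-task Gaussian process that shares information across intervention sets appears in [2]. Regret bounds for model-based CBO [17] and for linear causal bandits [19, 21] assume that every experiment reveals all variables. Each mechanism can then be fitted from the experiments, which is not possible with the target-only feedback of [11]. A recent survey describes regret bounds for effect-level CBO with observational priors as largely missing [10, Sec. 5.5].

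**Bandits with offline data.** Vijayan et al. [20] and Chandak et al. [5] give upper and lower bounds for linear bandits with offline samples. We borrow their use of phased elimination with fresh offline data in each phase. Their rewards are linear in the parameter that the offline data measure, which corresponds to the term $k=1$ of our rate.

**Misspecified and polynomial bandits.** Suppose $r$ features approximate the rewards of $M$ actions within $\epsilon$. Then regret $O(\sqrt{rT\log(MT)}+\epsilon T\sqrt r\log T)$ is achievable, and the factor $\sqrt r$ on $\epsilon$ is unavoidable in general [13]. Polynomial features are combined with misspecified linear bandits in [14]. A preliminary estimate whose error enters at second order is used for bilinear bandits in [12]. Lower bounds of order $\sqrt{d^kT}$ for degree-$k$ polynomial bandits without offline data appear in [9].

**Position of this work.** To our knowledge, the minimax trade-off between observations and target-only experiments in linear causal models was not known. Our upper bound avoids the factor $\sqrt r$ of [13] by estimating the Taylor remainder without bias. Our lower bound embeds a product bandit in a causal graph and accounts for what observation reveals about it. The tools we adapt are sample splitting with debiasing [6], boosting over queries with median aggregation [8], tensorization in the style of reverse hypercontractivity [4], and the bandit testing argument of [3].

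## III. Higher-Order Graph-Coupled Causal Bayesian Optimization

### A. Motivation and departure from first-order coupling

A first attempt is to expand the responses to order $k$ around an observational estimate and treat the remainder as misspecification. By [13], this multiplies the remainder by the square root of the number of features.

We instead split the vector of responses into two parts. Experiments estimate its projection onto the Taylor features. A fresh observational batch estimates the orthogonal part. The second estimate is unbiased because a directed path enters each variable at most once. Its variance is small on average over the interventions and can be certified from data for each one. Reweighting then turns the average guarantee into a uniform one.

### B. Setup

The variables $V=(V_1,\dots,V_p)$ are topologically ordered and satisfy

$$
V=W^\top V+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Omega),\qquad \Omega\succ0 .
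$$

The graph is known. Its directed edges give the support of $W$, and its bidirected edges give the off-diagonal support of $\Omega$. The target is $V_y$.

A query $z=(s,x)$ consists of a set $s$ from an exploration family $\mathcal E$, with $y\notin s$, and a value $x\in\prod_{i\in s}\mathcal X_i$, where each $\mathcal X_i\subset\mathbb R$ is compact. Its response is $f(z)=\mathbb E[V_y\mid do(V_s=x)]$. Since $f$ is linear in $x$, it has a maximizer in the finite set $\mathcal Z$ of queries with every $x_i\in\{\min\mathcal X_i,\max\mathcal X_i\}$. Put $M=|\mathcal Z|\le\sum_{s\in\mathcal E}2^{|s|}$.

The learner receives $N$ independent copies of $V$. In round $t\le T$ it chooses $z_t$ and sees only $y_t=f(z_t)+\xi_t$. Given $z_t$, the noise $\xi_t$ is centered and independent of all earlier data. We choose units so that $|f|\le1$ and the noise variance is at most $1$.

Let $f^\star_{\rm all}$ be the best response over all admissible interventions. As in [11], define

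$$
R_T=\sum_{t=1}^T\big(f^\star_{\rm all}-f(z_t)\big),\qquad \epsilon_{\mathcal E}=f^\star_{\rm all}-\max_{\mathcal Z}f .
$$

Throughout, $C$ denotes a universal constant that may change between occurrences.

### C. Assumptions

Let $\theta=(\theta_1,\dots,\theta_q)\in\mathbb R^d$ be divided into blocks. A function is *block-affine* if it is affine in each block when the others are fixed.

**Assumption 1 (Shared parameterization).** There are known block-affine functions $g_z$ and a known $\epsilon_{\rm adj}\ge0$ such that $|f(z)-g_z(\theta)|\le\epsilon_{\rm adj}$ for all $z\in\mathcal Z$.

**Role of Assumption 1.** In the main case, a block holds the regression coefficients of one variable and $\epsilon_{\rm adj}=0$ (Proposition 1). A positive $\epsilon_{\rm adj}$ is needed only in Section III-K.

**Assumption 2 (Batch estimator).** An estimator computed from $n_0$ observations equals $\theta+\zeta$ with probability at least $127/128$. Here $\zeta=(\zeta_1,\dots,\zeta_q)$ is a function of the batch, adapted to a filtration $(\mathcal F_j)$ of the batch. For a known $v>0$ and all vectors $\alpha$,

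$$
\mathbb E[\zeta_j\mid\mathcal F_{j-1}]=0,\qquad \mathbb E[\langle\alpha,\zeta_j\rangle^4\mid\mathcal F_{j-1}]\le v^2\|\alpha\|^4 .
$$

**Role of Assumption 2.** It replaces the Gaussian posterior approximation of [11]. Least squares satisfies it with $v=O(1/n_0)$ (Proposition 2). By Jensen's inequality, the conditional covariance of $\zeta_j$ is at most $vI$.

### D. Interventional means on mutilated graphs

The *district* $D(j)$ of $j$ is its connected component in the bidirected graph. Let $\mathrm{Pa}^+(j)$ consist of the nodes $i\le j$ of $D(j)$ and their parents, with $j$ itself removed. Let $\theta_j$ be the population regression coefficient of $V_j$ on $V_{\mathrm{Pa}^+(j)}$, and let $\omega_j$ be the residual variance. Without confounding, $\theta$ lists the edge coefficients.

The next statement is a linear form of the identification criterion of Tian and Pearl [18].

**Proposition 1 (Block-affine responses).** Suppose that no node belonging to a set in $\mathcal E$ has a child in its own district. Then Assumption 1 holds for this $\theta$, with $\epsilon_{\rm adj}=0$.

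*Proof.* Regress each $\varepsilon_j$ on its predecessors to write $\varepsilon=\Lambda^\top\varepsilon+\eta$. Then $\eta_j$ is independent of $V_1,\dots,V_{j-1}$. Disturbances in different districts are independent, so $\Lambda_{ij}=0$ unless $i\in D(j)$. Define $\Theta$ by

$$
I-\Theta^\top=(I-\Lambda^\top)(I-W^\top).
$$

Then $V=\Theta^\top V+\eta$. Column $j$ of $\Theta$ is supported on $\mathrm{Pa}^+(j)$, where it equals $\theta_j$.

Fix $z=(s,x)$. Let $m$ be the vector of interventional means and put $\nu=W^\top m$, so that $\nu_i=m_i$ for $i\notin s$. For a district $D$, put $m_i^D=x_i$ if $i\in s\setminus D$, and $m_i^D=\nu_i$ otherwise.

The vectors $m^D$ and $m$ differ only on $s\cap D$, and these nodes have no children in $D$. Hence $(I-W^\top)m^D$ vanishes on $D$. By the support of $\Lambda$, so does $(I-\Theta^\top)m^D$. Therefore

$$
\nu_j=\sum_{i\in\mathrm{Pa}^+(j)}\Theta_{ij}\,m_i^{D(j)} . \tag{2}
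$$

By induction, this recursion defines $\nu_j$ as a block-affine function of $\theta_1,\dots,\theta_j$. Finally, $f(z)=\nu_y$. ∎

### E. Cross-intervention covariance of higher order

Let $\mathcal S$ be the family of coordinate sets that contain at most one coordinate from each block. Write $\partial_S$ for the mixed derivative and $\zeta^S$ for the product of the coordinates of $\zeta$ in $S$. A block-affine function $h$ with values in a Euclidean space satisfies $h(\theta+\zeta)=\sum_{S\in\mathcal S}\zeta^S\partial_Sh(\theta)$. Define

$$
Q_\lambda(h;\vartheta)=\sum_{S\in\mathcal S}\lambda^{|S|}\|\partial_Sh(\vartheta)\|^2,\qquad \Gamma_\lambda(h;\vartheta)=Q_\lambda(h;\vartheta)-\|h(\vartheta)\|^2 .
$$

If the parameter has law $\mathcal N(\vartheta,\lambda I)$, the exact covariance of $g_z$ and $g_{z'}$ is

$$
\mathcal K_\lambda(z,z';\vartheta)=\sum_{S\ne\emptyset}\lambda^{|S|}\,\partial_Sg_z(\vartheta)\,\partial_Sg_{z'}(\vartheta). \tag{3}
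$$

The terms with $|S|=1$ form the kernel of [11]. For the chain $X\to Z\to Y$ with response $abx$, the variance is $x^2(\lambda a^2+\lambda b^2+\lambda^2)$, and the first-order kernel omits the last term.

View $g=(g_z)_{z\in\mathcal Z}$ as a vector. For $k\ge0$, define the feature space, its rank, and the tail:

$$
\mathcal L_k(\vartheta)=\operatorname{span}\{\partial_Sg(\vartheta):1\le|S|\le k\},\qquad r_k=\max_\vartheta\dim\mathcal L_k(\vartheta),
$$

$$
\tau_k^2=\max_{z\in\mathcal Z}\sum_{|S|>k}(10v)^{|S|}\big(\partial_Sg_z(\theta)\big)^2 .
$$

Thus $r_0=0$ and $r_k\le\sum_{j=1}^k\binom dj$. For this parameterization and a nonsingular posterior covariance, $r_{\rm causal}=r_1$ at almost every linearization point.

**Lemma 1 (Plug-in estimates).** Let $h$ be a fixed block-affine function and let $\zeta$ be as in Assumption 2.

- (a) $\mathbb E\,h(\theta+\zeta)=h(\theta)$ and $\mathbb E\|h(\theta+\zeta)\|^2\le Q_v(h;\theta)$.
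- (b) $\mathbb E\,\Gamma_\lambda(h;\theta+\zeta)\le\Gamma_{\lambda+v}(h;\theta)$ for every $\lambda\ge0$.
- (c) $\mathbb P\{\Gamma_v(h;\theta)>t\,\Gamma_{5v}(h;\theta+\zeta)\}\le1/t$ for every $t>0$.

*Proof.* (a) Write $h(\theta+\zeta)=a+B\zeta_q$, where $a$ and $B$ are block-affine in $\zeta_1,\dots,\zeta_{q-1}$. Given $\mathcal F_{q-1}$, the mean is $a$ and the second moment is at most $\|a\|^2+v\|B\|_F^2$. Induction on $q$, applied to the vector $(a,\sqrt vB)$, proves both claims.

(b) Let $h^{[\lambda]}=(\lambda^{|S|/2}\partial_Sh)_{S\ne\emptyset}$. This function is block-affine and $\|h^{[\lambda]}(\vartheta)\|^2=\Gamma_\lambda(h;\vartheta)$. The binomial theorem gives

$$
Q_{\lambda'}(h^{[\lambda]};\vartheta)\le\Gamma_{\lambda+\lambda'}(h;\vartheta). \tag{4}
$$

Now apply (a) to $h^{[\lambda]}$.

(c) We may assume $\Gamma_v(h;\theta)>0$. Let $\vartheta^j$ agree with $\theta+\zeta$ on the first $j$ blocks and with $\theta$ on the others. Put

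$$
F_j=\sum_{S\text{ within the first }j\text{ blocks}}(4v)^{|S|}\|\partial_Sh^{[v]}(\vartheta^j)\|^2 .
$$

Then $F_0=\Gamma_v(h;\theta)$, and $F_q\le\Gamma_{5v}(h;\theta+\zeta)$ by (4). By Markov's inequality, it suffices to show that $1/F_j$ is a supermartingale.

Suppose $F_{j-1}>0$. Because $h^{[v]}$ is affine in block $j$, there are $\mathcal F_{j-1}$-measurable $a$ and $B$ with

$$
F_{j-1}=\|a\|^2,\qquad F_j=\|a+B\zeta_j\|^2+4v\|B\|_F^2 .
$$

Set $\alpha=B^\top a/\|a\|^2$, $x=\langle\alpha,\zeta_j\rangle$ and $u=v\|\alpha\|^2$. Projecting onto $a$ gives

$$
F_j/F_{j-1}\ge(1+x)^2+4u>0 .
$$

If $u=0$, then $x=0$ and $F_j\ge F_{j-1}$. Otherwise, the vectors $(1+x,\,2\sqrt u)$ and $\big(1-x,\,(4u+x^2)/(2\sqrt u)\big)$ have inner product $1+4u$. Cauchy–Schwarz yields

$$
\frac{1}{(1+x)^2+4u}\le\frac{(1-x)^2+4u+2x^2+x^4/(4u)}{(1+4u)^2}.
$$

Conditionally on $\mathcal F_{j-1}$ we have $\mathbb Ex=0$, $\mathbb Ex^2\le u$ and $\mathbb Ex^4\le u^2$. The numerator therefore has conditional mean at most $1+7u+u/4\le(1+4u)^2$. ∎

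For a probability distribution $\pi$ on a subset of $\mathcal Z$, write $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$. Vectors indexed by $\mathcal Z$ are restricted to the support of $\pi$.

**Lemma 2 (Variance outside the feature space).** Fix $\pi$. Let $P$ be the orthogonal projection in $L^2(\pi)$ onto $\mathcal L_k(\theta+\zeta)$, and put $h(\vartheta)=(I-P)g(\vartheta)$. Then

$$
\mathbb E\sum_z\pi(z)\,\Gamma_{6v}(h_z;\theta)\le\tau_k^2 .
$$

*Proof.* The left side equals $\sum_{S\ne\emptyset}(6v)^{|S|}\,\mathbb E\|(I-P)\partial_Sg(\theta)\|_\pi^2$. We claim that for every $S\neq\emptyset$,

$$
\mathbb E\|(I-P)\partial_Sg(\theta)\|_\pi^2\le\sum_{A:\,|S|+|A|>k}(4v)^{|A|}\|\partial_{S\cup A}g(\theta)\|_\pi^2, \tag{5}
$$

where $A$ ranges over sets disjoint from $S$ with $S\cup A\in\mathcal S$. If $|S|>k$, the term $A=\emptyset$ already suffices.

Otherwise put $l=k-|S|$ and

$$
\psi(t)=\partial_Sg(\theta+t\zeta)=\sum_At^{|A|}\zeta^A\partial_{S\cup A}g(\theta).
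$$

By the chain rule, $\psi^{(i)}(1)\in\mathcal L_k(\theta+\zeta)$ for $0\le i\le l$. For $n\ge1$ we have $\sum_{i\le l}(-1)^i\binom ni=(-1)^l\binom{n-1}l$. Hence

$$
\sum_{i=0}^l\frac{(-1)^i}{i!}\psi^{(i)}(1)=\partial_Sg(\theta)+(-1)^l\sum_{|A|>l}\binom{|A|-1}{l}\zeta^A\partial_{S\cup A}g(\theta).
$$

The left side is annihilated by $I-P$. So $\|(I-P)\partial_Sg(\theta)\|_\pi$ is at most the norm of the last sum. That sum is a block-affine function of $\zeta$ with deterministic coefficients. Lemma 1(a) and $\binom{|A|-1}l\le2^{|A|}$ now give (5).

Multiply (5) by $(6v)^{|S|}$ and sum over $S$. Each set $U=S\cup A$ has $|U|>k$ and receives total weight at most $(6v+4v)^{|U|}$. ∎

### F. Confidence intervals and elimination

A **step** with inputs $(\pi,n,k)$ uses two fresh batches of $n_0$ observations, which give estimates $\widetilde\theta$ and $\widehat\theta$. It also draws $n$ queries $z_1,\dots,z_n$ independently from $\pi$ and records their outcomes.

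Let $P$ be the orthogonal projection in $L^2(\pi)$ onto $\mathcal L_k(\widetilde\theta)$, and put $h=(I-P)g$. For an orthonormal basis $(\varphi_i)$ of the range of $P$, let $\Pi(z,z')=\sum_i\varphi_i(z)\varphi_i(z')$. The step returns

$$
\widehat f(z)=h_z(\widehat\theta)+\frac1n\sum_{i=1}^n\Pi(z,z_i)y_i,\qquad w(z)=64\sqrt{\Gamma_{5v}(h_z;\widehat\theta)+c(z)}, \tag{6}
$$

where

$$
c(z)=\frac{2\Pi(z,z)}n+2\big(1+\Pi(z,z)\big)\epsilon_{\rm adj}^2 .
$$

We allow $n=k=0$, in which case all terms divided by $n$ are omitted.

**Lemma 3 (One step).** Put $e_{n,k}^2=\tau_k^2+2r_k/n+2(1+r_k)\epsilon_{\rm adj}^2$. For each fixed $z$ in the support of $\pi$, with probability at least $15/16$,

$$
|\widehat f(z)-f(z)|\le w(z)\qquad\text{and}\qquad\|w\|_\pi\le512\,e_{n,k}. \tag{7}
$$

*Proof.* Replace both estimates by their versions of the form $\theta+\zeta$ in Assumption 2. This changes the output with probability at most $1/64$.

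Condition on the first batch, which fixes $P$ and $h$. The error $\widehat f(z)-f(z)$ is the sum of three terms:

$$
h_z(\widehat\theta)-h_z(\theta),\qquad \frac1n\sum_i\Pi(z,z_i)y_i-(Pf)(z),\qquad \big((I-P)(g(\theta)-f)\big)(z).
$$

The first is centered with variance at most $\Gamma_v(h_z;\theta)$, by Lemma 1(a). The second is centered and independent of the first. Its variance is at most $2\Pi(z,z)/n$, because $\mathbb E[y_i^2\mid z_i]\le2$ and $\|\Pi(z,\cdot)\|_\pi^2=\Pi(z,z)$. The third is a constant of size at most $(1+\sqrt{\Pi(z,z)})\,\epsilon_{\rm adj}$, by Cauchy–Schwarz.

The mean squared error is therefore at most $\Gamma_v(h_z;\theta)+c(z)$. By Markov's inequality and Lemma 1(c) with $t=64$, the first inequality in (7) fails with probability at most $2/64$.

Next, $\sum_z\pi(z)\Pi(z,z)\le r_k$. Apply Lemma 1(b) to the second batch and then Lemma 2 to the first. This gives $\mathbb E\|w\|_\pi^2\le64^2e_{n,k}^2$, so the second inequality fails with probability at most $1/64$. The failure probabilities sum to $1/16$. ∎

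Let $H=\lceil\log_2(T+1)\rceil$, and let $\beta$ be the smallest odd integer with $\beta\ge15\ln(M(H+1)/\delta)$. The batch size is

$$
n_0=\Big\lfloor\frac{N}{2\beta(H+1)}\Big\rfloor .
$$

A **stage** with inputs $(n,k)$ acts on an active set $\mathcal A\subseteq\mathcal Z$. It gives every active query weight $1$ and runs $\beta$ steps, each with $\pi$ proportional to the current weights. After each step, it doubles the weight of every $z$ with $w(z)>4\|w\|_\pi$. At the end, let $\underline f(z)$ and $\overline f(z)$ be the medians over the steps of $\widehat f(z)-w(z)$ and $\widehat f(z)+w(z)$. The stage keeps

$$
\Big\{z\in\mathcal A:\ \overline f(z)\ge\max_{z'\in\mathcal A}\underline f(z')\Big\}. \tag{8}
$$

The **order-$k$ procedure** starts from $\mathcal A=\mathcal Z$. Stage $0$ has inputs $(0,0)$ and performs no experiments. Stage $j=1,\dots,H$ has inputs $(2^{j-1},k)$. These stages schedule at least $T$ experiments, and the procedure stops after the $T$-th.

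### G. Regret decomposition

**Theorem 1 (Regret of order-$k$ coupling).** Under Assumptions 1 and 2, for every $k\ge0$ and $\delta\in(0,1)$, the order-$k$ procedure satisfies, with probability at least $1-\delta$,

$$
R_T\le C\min\Big\{T(\tau_0+\epsilon_{\rm adj}),\ \ \sqrt{T\beta r_k}+T\tau_k+T\sqrt{1+r_k}\;\epsilon_{\rm adj}\Big\}+T\epsilon_{\mathcal E}.
$$

The procedure does not need to know $\tau_0$ or $\tau_k$.

*Proof.* Fix a completed stage and condition on everything used before it. Write $e$ for its value of $e_{n,k}$, and fix an active query $z$. Call a step *bad* if (7) fails at $z$, and *wide* if the weight of $z$ is doubled.

Each step uses fresh data. By Lemma 3, it is bad with conditional probability at most $1/16$ given the earlier steps. By the Azuma–Hoeffding inequality, the probability of at least $\beta/4$ bad steps is at most

$$
\exp\big(-2\beta(3/16)^2\big)\le\exp(-\beta/15)\le\frac{\delta}{M(H+1)} .
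$$

With probability at least $1-\delta$, this happens for no query and no stage. We work on that event.

In every step, the queries with $w>4\|w\|_\pi$ have $\pi$-mass at most $1/16$. The final total weight is thus at most $M(17/16)^\beta$. So the number of wide steps for $z$ is at most

$$
\log_2M+\beta\log_2(17/16)\le(0.097+0.088)\beta<\beta/4 .
$$

More than half of the steps are therefore neither bad nor wide. In each of them, $|\widehat f(z)-f(z)|\le w(z)\le2^{11}e$. Taking medians gives

$$
f(z)-2^{12}e\le\underline f(z)\le f(z)\le\overline f(z)\le f(z)+2^{12}e .
$$

By (8), a maximizer of $f$ is never removed, and every survivor has gap $\max_{\mathcal Z}f-f(z)\le2^{13}e$.

The regret is $T\epsilon_{\mathcal E}$ plus the sum of the gaps of the queries played. All of these survive stage $0$, which proves the first bound in the minimum. If $r_k=0$, then either $k=0$ or $g$ is constant, and the two bounds coincide.

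Assume now that $r_k\ge1$. Stage $1$ contributes at most $2\min\{\beta,T\}\le2\sqrt{T\beta r_k}$. Stage $j\ge2$ plays at most $\beta2^{j-1}$ queries, each with gap at most

$$
2^{13}\Big(\tau_k+\sqrt{2(1+r_k)}\,\epsilon_{\rm adj}+\sqrt{2r_k/2^{j-2}}\Big).
$$

The first two terms are paid at most $T$ times. If $J\ge2$ is the last stage started, then stage $J-1$ was completed, so $\beta2^{J-2}\le T$. The third terms therefore sum to at most $C\beta\sqrt{r_k2^J}\le C\sqrt{T\beta r_k}$. ∎

**Remark 1 (Relation to the first-order bound).** Take $k=1$ and $\epsilon_{\rm adj}=0$. To leading order in $v$, the tail $\tau_0$ is at most $L\sqrt{10v}$. The first bound in the minimum thus plays the role of the estimation term in (1). In the second bound, $\tau_1$ contains only derivatives of order at least two, and it vanishes when the responses are affine in $\theta$. Our $\beta$ is at most a constant multiple of the usual $\beta_T$ for a finite domain [16].

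### H. Causal parameter concentration

We return to the parameterization of Proposition 1. Let $\kappa$ be a known constant such that $\omega_jI\preceq\kappa\operatorname{Cov}(V_{\mathrm{Pa}^+(j)})$ for all $j$.

**Proposition 2 (Least squares).** If $n_0\ge160d$, nodewise least squares satisfies Assumption 2 with $v=7\kappa/n_0$.

*Proof.* Let $\mathcal F_j$ be generated by the first $j$ variables in the batch, and let $X_j$ be the design matrix of node $j$. Given $\mathcal F_{j-1}$, the least-squares error has law $\mathcal N(0,\omega_j(X_j^\top X_j)^{-1})$.

Define $\zeta_j$ as this error on the $\mathcal F_{j-1}$-measurable event

$$
E_j=\Big\{X_j^\top X_j\succeq\tfrac{n_0}4\operatorname{Cov}(V_{\mathrm{Pa}^+(j)})\Big\},
$$

and as zero otherwise. It is conditionally centered, and its conditional fourth moment in a unit direction is at most $3(4\kappa/n_0)^2\le v^2$.

The smallest singular value of an $n\times m$ standard Gaussian matrix is below $\sqrt n-\sqrt m-t$ with probability at most $\exp(-t^2/2)$ [7, Thm. II.13]. Taking $n=n_0$, $m\le d$ and $t=\sqrt{n_0}/4$ gives $\mathbb P(E_j^c)\le\exp(-n_0/32)$. At most $d$ blocks are nonempty, and $d\exp(-5d)<1/128$. ∎

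For any fixed model, it follows that $\tau_k=O(n_0^{-(k+1)/2})$.

To track the dimension, call a model *normalized* if it satisfies the hypothesis of Proposition 1, $\kappa=1$ is valid, and $|\partial_Sg_z(\theta)|\le1$ for all $S\in\mathcal S$ and $z\in\mathcal Z$.

Without confounding, $g_z$ is a sum over directed paths. Cutting these paths at the edges of $S$ shows that a nonzero $\partial_Sg_z(\theta)$ is one interventional mean times a product of total effects in the mutilated graph. The derivative condition therefore holds whenever all such means and effects lie in $[-1,1]$.

**Corollary 1 (Explicit rate).** For a normalized model with $n_0\ge160d$, with probability at least $1-\delta$,

$$
R_T\le C\sqrt{T\beta r_k}+CT\Big(\frac{70d}{n_0}\Big)^{(k+1)/2}+T\epsilon_{\mathcal E}.
$$

*Proof.* Since $70d/n_0<1/2$,

$$
\tau_k^2\le\sum_{j>k}\binom dj\Big(\frac{70}{n_0}\Big)^j\le2\Big(\frac{70d}{n_0}\Big)^{k+1}. \tag{9}
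$$

Apply Theorem 1. ∎

**Corollary 2 (Growing observational data).** Fix $\delta$ and a model satisfying the hypothesis of Proposition 1. Suppose $N_t\asymp t^\alpha$ with $0<\alpha\le1$, and put $k=\lfloor1/\alpha\rfloor$. There is a policy that, with probability at least $1-\delta$, has

$$
R_T\le C\sqrt{T\beta r_k}+o(\sqrt T)+T\epsilon_{\mathcal E}.
$$

In particular, the first-order rank $r_1$ suffices for every $\alpha>1/2$.

*Proof.* At each time $2^i$, restart the procedure with horizon $2^i$, confidence $\delta/(i+2)^2$, and all available observations. Only finitely many runs have $n_0<160d$; play arbitrarily in those. In the others, $2^i\tau_k=\widetilde O(2^{i(1-(k+1)\alpha/2)})$, and $(k+1)\alpha>1$. Take a union bound and sum Theorem 1 over the runs. ∎

### I. Minimax regret

In this subsection the experimental noise is $\mathcal N(0,1)$. A *problem* consists of a graph, a target, an exploration family and intervention domains. Define

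$$
\mathcal R(d,M,N,T)=\sup_{\text{problems}}\ \inf_{\text{policies}}\ \sup_{\text{normalized models}}\mathbb E\,[R_T-T\epsilon_{\mathcal E}],
$$

where the problems have at most $d$ coefficients and $|\mathcal Z|\le M$. Put

$$
\Psi(d,N,T)=T\min\Big\{1,\Big(\sum_{k=1}^d\frac{\binom dk}{T+N^k}\Big)^{1/2}\Big\}.
$$

**Lemma 4 (A hard family of order $k$).** Let $m\ge256$ be a power of two, let $k,N,T\ge1$, and put

$$
\phi(m,k)=\min\Big\{1,\ \frac{(m/12)^k}{N^k},\ \frac{(m/12)^k}{T}\Big\}.
$$

Then $\mathcal R(5mk,m^k,N,T)\ge T\sqrt{\phi(m,k)}/12$, even without confounding.

*Proof.* **Construction.** Take $\Omega=I$, a root $U_0$, and the target $U_k$. For $1\le l\le k$ and $1\le i\le m$, let

$$
B_{l,i}^{\pm}=U_{l-1}+\text{noise},\qquad G_{l,i}=B_{l,i}^+-B_{l,i}^-+\text{noise},\qquad U_l=\langle\gamma_l,G_l\rangle+\text{noise}.
$$

The graph has $5mk$ edges. Let $\chi_1,\dots,\chi_m\in\{\pm1\}^m$ be the rows of a Hadamard matrix. Put $\Delta=\sqrt{\phi(m,k)}/6$ and $a=\Delta^{1/k}$, so that $a\le1$ and $a^2\le m/(12N)$. For $u\in[m]^k$, model $u$ has $\gamma_l=(a/m)\chi_{u_l}$.

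The domain of $U_0$ is $\{1\}$ and that of each $B^\pm_{l,i}$ is $\{0\}$. Query $z\in[m]^k$ sets $U_0=1$. For each $l$ and $i$, it sets $B^-_{l,i}=0$ if $\chi_{z_l}(i)=1$, and $B^+_{l,i}=0$ otherwise.

Under this query, the total effect of $U_{l-1}$ on $U_l$ is $\langle\gamma_l,\chi_{z_l}\rangle=a\mathbf 1\{z_l=u_l\}$. Hence

$$
f(z)=\Delta\,\mathbf 1\{z=u\}.
$$

Total effects within a mutilated layer lie in $[-1,1]$, and effects across layers multiply. Each interventional mean is a total effect of $U_0$. No parent of a node is an ancestor of another parent of that node, so every parent covariance matrix is at least $I$. The models are therefore normalized.

**Observational data.** Let $\mathbb P_u$ be the law of the observational data $D$ under model $u$. Let $\mathbb P_0$ be its law when all $\gamma_l=0$, and put $L_u=d\mathbb P_u/d\mathbb P_0$.

Without intervention, $U_{l-1}$ cancels from $G_l$. Under $\mathbb P_0$, the variables $G_l\sim\mathcal N(0,3I)$ and $U_l\sim\mathcal N(0,1)$ are thus independent across all layers and samples. The ratio $L_u$ is a product of $Nk$ independent factors

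$$
\exp\big(U_l\langle\gamma_l,G_l\rangle-\langle\gamma_l,G_l\rangle^2/2\big).
$$

Each has second moment $\mathbb E_0\exp(\langle\gamma_l,G_l\rangle^2)=(1-6a^2/m)^{-1/2}$. Therefore

$$
\mathbb E_uL_u=\mathbb E_0L_u^2\le\Big(1-\frac1{2N}\Big)^{-Nk/2}\le2^{k/2}.
$$

With $b=8\cdot2^{k/2}$, Markov's inequality gives $\mathbb P_u(L_u>b)\le1/8$.

**Experiments.** Fix a policy. Let $t_u(D)$ be its expected number of plays of query $u$ when it receives $D$ and all outcomes are pure noise. Then $\sum_ut_u(D)=T$.

Given $D$, the Kullback–Leibler divergence of the pure-noise interaction from the interaction with model $u$ is $\Delta^2t_u(D)/2$. By Pinsker's inequality, the conditional expected fraction of plays of $u$ under model $u$ is at most

$$
\frac{t_u(D)}T+\frac\Delta2\sqrt{t_u(D)} .
$$

Moreover, $\mathbb E_u[t_u\mathbf 1\{L_u\le b\}]\le b\,\mathbb E_0t_u$, and the right side has average $bT/m^k$ over $u$. By Jensen's inequality, the expected fraction of optimal plays, averaged over $u$, is at most

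$$
\frac18+\frac b{m^k}+\frac\Delta2\sqrt{\frac{bT}{m^k}}\le\frac18+\frac18+\frac14 .
$$

The last inequality uses $m\ge256$ and $\Delta^2T\le(m/12)^k/36$. Some model therefore has expected regret at least $T\Delta/2$. ∎

**Theorem 2 (Minimax regret).** Let $N,T\ge1$ and $\ell=\ln(M(N+T))$. There is a universal constant $C$ such that

$$
\mathcal R(d,M,N,T)\le C\sqrt\ell\ \Psi\Big(d,\frac N{C\ell^2},T\Big)\qquad\text{if }N\ge Cd\ell^2,
$$

$$
\mathcal R(d,M,N,T)\ge\frac1{12}\,\Psi\Big(\Big\lfloor\frac d{1280}\Big\rfloor,N,T\Big)\qquad\text{if }M\ge dT^2 .
$$

*Proof.* **Upper bound.** Take $\delta=1/(N+T)$, so that $\beta$ and $H+1$ are $O(\ell)$. For large enough $C$ we have $n_0\ge160d$ and $N':=n_0/70\ge N/(C\ell^2)$. Let $k$ be the largest integer in $[0,d]$ with $(N')^k\le T$. By (9),

$$
Tr_k+T^2\tau_k^2\le T^2\Big(\sum_{1\le j\le k}\frac{\binom dj}T+\sum_{j>k}\frac{\binom dj}{(N')^j}\Big)\le2T^2\sum_{j=1}^d\frac{\binom dj}{T+(N')^j}.
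$$

Combine Theorem 1 with the trivial bound $2T$. The failure event contributes at most $2T/(N+T)\le2\Psi(d,N',T)$. The claim follows because $\Psi$ is nonincreasing in its second argument.

**Lower bound.** Put $d'=\lfloor d/1280\rfloor$; we may assume $d'\ge1$. For $1\le k\le d'$, let $m_k$ be the largest power of two not exceeding $d/(5k)$. Then $m_k\ge256$ and $m_k>d/(10k)$, so

$$
\binom{d'}k\le\Big(\frac{3d'}k\Big)^k\le2^{-k}\Big(\frac{m_k}{12}\Big)^k .
$$

Since $\sum_k2^{-k}\le1$, some $k$ satisfies $\Psi(d',N,T)\le T\sqrt{\phi(m_k,k)}$.

It remains to limit the number of queries. Fix $m=m_k$. If $k\ge2$ and $(m/12)^{k-1}\ge T$, then

$$
\phi(m,k-1)=\min\{1,(m/(12N))^{k-1}\}\ge\phi(m,k).
$$

We may therefore decrease $k$ until $(m/12)^{k-1}\le T$. Since $m\le(m/12)^2$, this gives $m^k\le mT^2\le M$. Also $5mk\le d$, so Lemma 4 applies. ∎

**Corollary 3 (Exact exponent).** Fix $a>1$ and $b>0$. Let $d\to\infty$ with $N\asymp d^a$, $T\asymp d^b$ and $dT^2\le M\le d^{O(1)}$. Up to powers of $\log d$,

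$$
\mathcal R\asymp d^{E(a,b)},\qquad E(a,b)=b+\tfrac12\max_{k\ge1}\big\{k-\max(b,ak)\big\}.
$$

For $b>1$, regret $\widetilde O(\sqrt{dT})$ is achievable if and only if $a\ge(1+b)/2$, that is, $N\gtrsim\sqrt{dT}$.

*Proof.* In both bounds of Theorem 2, the term with a fixed index $k$ has order $d^{k-\max(b,ak)}$, up to logarithms. The terms beyond $k=\lceil b/a\rceil$ are dominated by a geometric series with ratio $Cd\ell^2/N\to0$. This gives the exponent.

The inequality $E\le(1+b)/2$ means that $k-\max(b,ak)\le1-b$ for all $k\ge1$. For $k=1$ this always holds. For $k=2$ it is equivalent to $2a\ge1+b$. In that case $k(1-a)\le2(1-a)\le1-b$ for all $k\ge2$. ∎

### J. Comparison with earlier bounds

The table compares the guarantees on normalized models with $\epsilon_{\mathcal E}=0$, polynomially many queries, and logarithms suppressed. The first row grants (1) the favorable value $L\asymp1$. The second applies [13] to Taylor features of fixed order $k$, and grants it a uniform remainder as small as $(d/N)^{(k+1)/2}$. The last two columns use the best $k$.

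| Method | Regret bound | $N=d^2,\ T=d^3$ | $N=d^2,\ T=d^8$ |
|---|---|---|---|
| First-order coupling [11] | $\sqrt{dT}+T\sqrt{d/N}$ | $d^{5/2}$ | $d^{15/2}$ |
| Taylor features with [13] | $\sqrt{d^kT}+T\sqrt{d^k}\,(d/N)^{(k+1)/2}$ | $d^{5/2}$ | $d^{15/2}$ |
| Corollary 1 | $\sqrt{d^kT}+T(d/N)^{(k+1)/2}$ | $d^2$ | $d^6$ |
| Lower bound | Theorem 2 | $d^2$ | $d^6$ |

At $N=d^2$, both earlier approaches retain a term $T/\sqrt d$ at every fixed order. In the same regime, Corollary 3 gives $\widetilde O(T^{3/4})$.

### K. Extension to other identifiable models

Outside the hypothesis of Proposition 1, an identification formula may be a nonpolynomial function of $\Sigma=\operatorname{Cov}(V)$. Using several copies of the parameter restores the block-affine form.

**Proposition 3 (Smooth identification formulas).** Let $\mu\in\mathbb R^{d_0}$ list distinct entries of $\Sigma$, and suppose $f(z)=\Phi_z(\mu)$ for known functions $\Phi_z$. Let $\mu_0$ be a given point with $\|\mu-\mu_0\|\le1/(2\rho)$, and let $1\le q\le n_0$. Suppose that, on the ball of that radius about $\mu_0$, each $\Phi_z$ is smooth and

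$$
\|\nabla^j\Phi_z\|_F\le j!\,\rho^j\qquad(1\le j\le q+1).
$$

Given a known bound $\|\Sigma\|\le\bar\sigma$, Assumptions 1 and 2 hold with

$$
\epsilon_{\rm adj}=2^{-q-1},\qquad v=\frac{8\bar\sigma^2}{\lfloor n_0/q\rfloor},\qquad r_k\le\sum_{j=1}^k(qd_0)^j,\qquad\tau_k^2\le4\sum_{j=k+1}^q(10qv\rho^2)^j .
$$

*Proof.* Take $\theta=(\mu,\dots,\mu)$ with $q$ blocks, and define

$$
g_z(\vartheta_1,\dots,\vartheta_q)=\sum_{j=0}^q\frac1{j!}\nabla^j\Phi_z(\mu_0)[\vartheta_1-\mu_0,\dots,\vartheta_j-\mu_0].
$$

This function is block-affine, and Taylor's theorem gives the stated $\epsilon_{\rm adj}$. At $\theta$, the tensor of its derivatives in any $i\ge1$ specified blocks has Frobenius norm at most $\sum_{j\ge i}\rho^j(2\rho)^{i-j}\le2\rho^i$. There are at most $q^i$ choices of these blocks, which gives the bound on $\tau_k$. Counting derivatives gives the bound on $r_k$.

Estimate the blocks by sample second moments from $q$ disjoint sub-batches of size $n=\lfloor n_0/q\rfloor$. The errors $\zeta_j$ are independent and centered. Each $\langle\alpha,\zeta_j\rangle$ has the law of $\sum_i\lambda_i(Z_i^2-1)$, where the $Z_i$ are independent standard Gaussians and $\sum_i\lambda_i^2\le\bar\sigma^2\|\alpha\|^2/n$. Its fourth moment is

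$$
48\sum_i\lambda_i^4+12\Big(\sum_i\lambda_i^2\Big)^2\le v^2\|\alpha\|^4 . \qquad\blacksquare
$$

The ID algorithm [15] builds its formulas by marginalizing, conditioning and multiplying densities. For Gaussian laws, the resulting means are real-analytic in $\Sigma\succ0$. For any fixed model that it identifies, the hypothesis therefore holds for some $\rho$ and all $q$, with high probability, when $\mu_0$ is computed from a large enough held-out sample. Taking $q=H$, Theorem 1 gives, for fixed $k$ and $N$ above a polylogarithmic threshold in $T$,

$$
R_T=\widetilde O\Big(\sqrt{d_0^kT}+T\big(\rho^2\bar\sigma^2/N\big)^{(k+1)/2}\Big)+T\epsilon_{\mathcal E}.
$$

## IV. Algorithm

### A. Order-$k$ graph-coupled elimination

The procedure of Section III-F is collected below. Its inputs are the functions $g_z$, the observational data, and the numbers $T,\delta,k,v,\epsilon_{\rm adj}$.

1. Form $2\beta(H+1)$ disjoint observational batches of size $n_0$, and set $\mathcal A=\mathcal Z$.
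2. For $j=0,\dots,H$, stopping after $T$ experiments:
   - Set $(n,k')=(0,0)$ if $j=0$, and $(n,k')=(2^{j-1},k)$ otherwise.
   - Give every active query weight $1$.
   - Repeat $\beta$ times: normalize the weights to obtain $\pi$, compute (6) with inputs $(\pi,n,k')$, and double the weights where $w>4\|w\|_\pi$.
   - Replace $\mathcal A$ by the set (8).

### B. Complexity analysis

In the setting of Proposition 1, the sets $S$ need not be enumerated. Under the law $\mathcal N(\vartheta,\lambda I)$, block $j$ is independent of $\nu_1,\dots,\nu_{j-1}$. Recursion (2) then computes the mixed second moments of the $\nu_i$ for two queries in topological order, as polynomials in $\lambda$ of degree at most $p$. This yields the kernel (3).

The space $\mathcal L_k$ is the column space of the kernel matrix truncated at degree $k$ in $\lambda$. The quantities $\Gamma_{5v}(h_z;\widehat\theta)$ are the diagonal entries of $(I-P)\mathcal K_{5v}(I-P)^\top$. The total number of arithmetic operations is therefore polynomial in $p$, $M$, $N$ and $T$, uniformly in $k$.

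## V. Conclusion

Experiments can remove the low-order part of the error in an observational estimate. This reduces the estimation term of graph-coupled CBO from $T/\sqrt N$ to $T/N$ at the same rank, with a further factor $N^{-1/2}$ for each additional order, up to logarithms. The lower bound shows that the accompanying growth in rank is necessary in the worst case.

The minimax statement has three limits. It is a worst case over graphs, and its hard instances use knock-out interventions with one-point domains. Its two sides are shown to agree up to logarithmic factors when $N$, $T$ and $M$ are polynomial in $d$; for exponentially large intervention families the gap can be larger. Finally, the constants in the procedure are large, and we have not evaluated it empirically. A characterization for each individual graph remains open.
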